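\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\Net}{\mathcal N}
\newcommand{\Neth}{\widehat{\mathcal N}}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\sgn}{\operatorname{sgn}}
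\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Two Random ReLU Layers Separate Unions of Convex Cells\\ at Width Linear in the Inverse Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random ReLU network can make two classes linearly separable without any training of its hidden weights. Liu and Yang proved that two random layers do so for finite unions of closed convex cells, bounded or not, when opposite cells have positive gaps and pointed difference cones. Both of their widths are exponential in $(R/\delta_0)^2$, where $R$ is the scale and $\delta_0$ the gap. The second is also exponential in the number of negative cells.

We remove these exponential factors, for the same network and with no further assumption. Let $N$ be the number of opposite cell pairs, $\kappa$ the smallest cone depth, $\omega_*$ the largest Gaussian width of a cone section, and $\lambda\ge R+\delta_0$ the first bias radius. Widths of order
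\[
\kappa^{-2}\bigl[1+\omega_*^2+\log(N/\eta)\bigr]
\qquad\text{and}\qquad
\frac{\lambda}{\delta_0}\,(4N/\kappa)^{C/\kappa^2}\bigl[1+\omega_*^2+\log(1/\eta)\bigr]
\]
give a positive margin with probability $1-\eta$. When $N$ and $R/\delta_0$ are fixed, the dependence on $1/\kappa$ can be made quasi-polynomial. The proof localizes polynomials around finitely many points at all scales, and cancels the sampling error exactly at those points.

For fixed $N$ and $\kappa$, a three-cell example shows that the total width has the optimal order jointly in $\lambda/\delta_0$, $\omega_*$ and $\eta$. We also show that one random layer can fail almost surely under the same assumptions, and that the exponent of $N$ must grow almost linearly in $1/\kappa$ for every data-independent feature map.
\end{abstract}

\section{Introduction}

Two convex sets at positive distance can be separated by a hyperplane, but two unions of convex sets usually cannot. One remedy is to apply a nonlinear feature map first. In random-feature methods this map is drawn without looking at the data, and only a linear readout is fitted \cite{rahimi}. The cost of the method is the number of features. This leads to a quantitative question: how wide must a random ReLU network be to make two given classes linearly separable?

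Dirksen, Genzel, Jacques and Stollenwerk \cite{dirksen} and Ghosal, Mahankali and Sun \cite{ghosal} treated bounded classes. Liu and Yang \cite{ly} recently treated classes
\begin{equation}\label{eq:classes}
S^+=\bigcup_{i=1}^{N_+}E_i^+,\qquad S^-=\bigcup_{j=1}^{N_-}E_j^-
\end{equation}
in $\R^d$ whose cells are nonempty, closed, convex and possibly unbounded. With $K_{ij}=\cl\cone(E_i^+-E_j^-)$, their assumptions are
\begin{equation}\label{eq:assume}
\delta_0:=\min_{i,j}\dist(E_i^+,E_j^-)>0,\qquad K_{ij}\cap(-K_{ij})=\{0\}\quad\text{for all }i,j.
\end{equation}
Let $R$ be the largest distance from the origin to a cell, let $w$ denote Gaussian width, and put
\[
N=N_+N_-,\quad \rho=1+\frac R{\delta_0},\quad
\omega_*=\max_{i,j}w(K_{ij}\cap S^{d-1}),\quad
\kappa=\min_{i,j}\max_{\norm u=1}\min_{z\in K_{ij}\cap S^{d-1}}\ip uz.
\]
Pointedness gives $0<\kappa\le1$ \cite[Proposition~2.4]{ly}. The main theorem of Liu and Yang \cite[Theorems~2.5 and~2.7]{ly} takes a first bias radius $\lambda\ge C(R+\delta_0)\sqrt{\log(4N_+)/\kappa}$. It gives separation with probability $1-\eta$ when the two widths satisfy
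\begin{equation}\label{eq:old}
\begin{aligned}
n&\ge C\frac{\lambda}{\delta_0}\exp\Bigl\{\frac{C\rho^2\log(4N_+)}{\kappa}\Bigr\}\Bigl[1+\omega_*^2+\log\frac{48N}\eta\Bigr],\\
\widehat n&\ge C\exp\Bigl\{\frac{CN_-\rho^2}{\kappa}\log\Bigl(\frac{4N\lambda}{\delta_0}\log\frac2\eta\Bigr)\Bigr\}\,[1+\omega_*^2].
\end{aligned}
\end{equation}
They show that the factor $\omega_*^2$ is needed in both layers. The present paper is about the factors in front of it.

We prove that, for any $\lambda\ge R+\delta_0$, it is enough to take
\[
n\ge\frac C{\kappa^2}\Bigl[1+\omega_*^2+\log\frac N\eta\Bigr],\qquad
\widehat n\ge\frac{\lambda}{\delta_0}\,e^{CL}\Bigl[1+\omega_*^2+\log\frac1\eta\Bigr],
\]
where $L=\min\{L_1,L_2,L_3\}$ and
\begin{equation}\label{eq:L}
L_1=\frac{\log(4N/\kappa)}{\kappa^2},\qquad
L_2=\frac{\min\{N_+,N_-\}\sqrt\rho\,\log(4N)}{\kappa},\qquad
L_3=N\log(4N)\log^2\frac{4\rho}\kappa .
\end{equation}
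The principal bound is $L_1$. It does not involve $\rho$, and it is logarithmic in the number of cells. The bound $L_2$ ensures that the result covers \eqref{eq:old} in every parameter range, and $L_3$ is useful for few cells of small depth.

The paper makes three contributions.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item \textbf{A narrow first layer.} At a width independent of $R$, $\delta_0$ and $\lambda$, the normalized first layer maps the cells into a bounded set and preserves their conical separation (Theorem~\ref{thm:first}).
\item \textbf{A polynomial second layer.} For fixed $\kappa$, the second width is linear in $\lambda/\delta_0$ and polynomial in $N$. The inverse margin is polynomial as well (Theorem~\ref{thm:second}).
\item \textbf{Lower bounds.} The second layer cannot be omitted (Example~\ref{ex:shallow}). The product of $\lambda/\delta_0$ and $1+\omega_*^2+\log(1/\eta)$ is necessary for the total width (Example~\ref{ex:gap}). No width bound is polynomial in all parameters at once (Example~\ref{ex:codes}).
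\end{enumerate}

Earlier results, and the ideas that we borrow, are discussed in Subsection~\ref{sec:related}. Section~\ref{sec:main} states the upper bounds, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conclusions} records what remains open. All proofs are in the appendices.

\section{Two-Layer ReLU Separation at Polynomial Width}\label{sec:main}

We first restate the geometric assumptions in a form that survives a random layer. We then give one theorem for each layer.

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\sigma(t)=\max\{t,0\}$. For a bounded set $T$ and a standard Gaussian vector $g$, write
\[
w(T)=\E\sup_{v\in T}\ip gv,\qquad \gamma(T)=\E\sup_{v\in T}|\ip gv|,\qquad \rad T=\sup_{v\in T}\norm v.
\]
We fix $0<\eta<1$ and set $S=S^+\cup S^-$ and $\Omega=[1+\omega_*^2+\log(N/\eta)]^{1/2}$. Note that $e^L\ge4N/\kappa$.

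\subsection{Network model and apex systems}

The network is the one used in \cite{dirksen,ly}, namely $F=\widehat\Phi\circ\Phi$ with
\begin{equation}\label{eq:network}
\Phi(x)=\sqrt{2/n}\;\sigma(Wx+b),\qquad
\widehat\Phi(z)=\sqrt{2/\widehat n}\;\sigma(\widehat Wz+\widehat b).
\end{equation}
The entries of $W\in\R^{n\times d}$ and $\widehat W\in\R^{\widehat n\times n}$ are standard Gaussian. Those of $b$ and $\widehat b$ are uniform on $[-\lambda,\lambda]$ and $[-\widehat\lambda,\widehat\lambda]$, and all are independent.

Pointedness places two opposite cells in opposite circular cones with a common apex. The cells can therefore be close to each other only near that apex. The next definition records this property without requiring convexity.

\begin{definition}[Apex system]\label{def:apex}
Let $X_i^+$ ($i\le N_+$) and $X_j^-$ ($j\le N_-$) be subsets of a Euclidean space, with union $X$. For a pair $\alpha=(i,j)$ write $X_\alpha^+=X_i^+$ and $X_\alpha^-=X_j^-$. Assign to each pair a point $p_\alpha$, a radius $r_\alpha$ and a vector $u_\alpha$ with $\norm{u_\alpha}\le1$, and put
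\[
\ell_\alpha(x)=\ip{u_\alpha}{x-p_\alpha},\qquad d_\alpha(x)=\bigl(\norm{x-p_\alpha}^2+r_\alpha^2\bigr)^{1/2}.
\]
This is an \emph{apex system with parameters} $(\kappa_1,\delta,\Lambda,\Gamma)$ if, for all pairs $\alpha,\alpha'$,
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\pm\ell_\alpha\ge\kappa_1d_\alpha$ on $X_\alpha^\pm$;
\item $r_\alpha\ge\delta$ and $d_{\alpha'}(p_\alpha)\le\Lambda r_\alpha$;
\item $\gamma\bigl(\{(x-p_\alpha)/d_\alpha(x):x\in X\}\bigr)\le\Gamma$.
\end{enumerate}
\end{definition}

\begin{proposition}[Apexes of the input cells]\label{prop:apex}
Under \eqref{eq:assume}, the cells in \eqref{eq:classes} have an apex system with parameters $(\kappa/5,\ \delta_0,\ 16\rho/\kappa,\ C\Omega)$.
\end{proposition}
See Appendix~\ref{app:apex} for the proof.

\subsection{Separation by the two random layers}

Let $\be=n^{-1/2}(1,\dots,1)\in\R^n$. Define the height and the normalized feature of $x$ by
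\[
h(x)=\ip{\be}{\Phi(x)},\qquad \pi(x)=\frac{\Phi(x)}{h(x)}-\be\in\be^\perp .
\]
We do not ask the first layer to separate any union of cells. Its task is to reduce the problem to a bounded one.

\begin{theorem}[First-layer reduction]\label{thm:first}
Assume \eqref{eq:assume}, and let
\begin{equation}\label{eq:first}
\lambda\ge R+\delta_0,\qquad n\ge\frac C{\kappa^2}\Bigl[1+\omega_*^2+\log\frac N\eta\Bigr].
\end{equation}
With probability at least $1-\eta/2$, we have $h(x)\ge c(\norm x+\lambda)$ on $S$, and the sets $\pi(E_i^+)$, $\pi(E_j^-)$ have an apex system with parameters
\[
\Bigl(c\kappa,\ \ \frac{\kappa\delta_0}{8\lambda},\ \ \frac{C\rho}\kappa,\ \ \frac{C\Omega}{\kappa^3}\Bigr).
\]
Its radii are at most $1$, and its apexes and the points of $\pi(S)$ have norm at most $C$.
\end{theorem}
Appendix~\ref{app:first} contains the proof. The following theorem is our main result.

\begin{theorem}[Two-layer separation]\label{thm:second}
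Assume \eqref{eq:assume} and \eqref{eq:first}. Let $L=\min\{L_1,L_2,L_3\}$ be given by \eqref{eq:L}, and let
\begin{equation}\label{eq:second}
0\le\widehat\lambda\le\delta_0,\qquad
\widehat n\ge\frac\lambda{\delta_0}\,e^{CL}\Bigl[1+\omega_*^2+\log\frac1\eta\Bigr].
\end{equation}
With probability at least $1-\eta$, some unit vector $v\in\R^{\widehat n}$ satisfies
\[
\pm\ip v{F(x)}\ge e^{-CL}\,\delta_0\sqrt{\delta_0/\lambda}\qquad\text{for all }x\in S^\pm.
\]
\end{theorem}

The proof, in Appendix~\ref{app:second}, rests on one observation. At distance $s$ from the nearest apex, the classes are at least about $\kappa s$ apart. The local problem therefore has relative margin about $\kappa$, however small $\delta_0$ is, and a polynomial of degree $CL_1$ solves it. We localize this polynomial to the scale $s$, so that it uses only neurons whose hyperplanes pass within about $s$ of the apex. Such neurons are rarest at the finest scale, and this produces the factor $\lambda/\delta_0$. The sampling error is small in a Lipschitz-type norm. After it has been cancelled at the apexes, it is below the local margin everywhere.

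For example, suppose that the cells are points or Euclidean balls of radius at most $\delta_0$. Then $\kappa\ge\sqrt5/3$ and $\omega_*^2\le d$. With $\lambda=R+\delta_0$, the widths $C[d+\log(N/\eta)]$ and $\rho\,(4N)^C[d+\log(1/\eta)]$ suffice. For points, $d$ may be replaced by $1$.

\section{Obstructions and Width Lower Bounds}\label{sec:lower}

This section tests three features of Theorem~\ref{thm:second}: the number of layers, the factor $\lambda/\delta_0$, and the exponent $L$. Two sets are \emph{strictly separable} if an affine function is positive on one and negative on the other. All three examples exclude even this weak form of separation. They are proved in Appendix~\ref{app:lower}.

\subsection{Necessity of the second layer}

The one-layer obstruction in \cite[Example~2.2]{ly} has nonpointed difference cones. It thus leaves open whether one random layer suffices under \eqref{eq:assume}. It does not.

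\begin{example}[One random layer fails]\label{ex:shallow}
Let $v_0,\dots,v_3$ be the vertices of a regular tetrahedron centered at the origin of $\R^3$. For $i=1,2,3$, let $E_i^+=v_0+\cone\{v_0,v_i\}$ and $E_i^-=-E_i^+$. These cells satisfy \eqref{eq:assume}. For every $n$ and $\lambda$, almost surely $\Phi(S^+)$ and $\Phi(S^-)$ are not strictly separable.
\end{example}

\subsection{Necessity of the inverse gap}

Let $r\ge2$, regard $\R^r$ as a coordinate subspace of $\R^{r+1}$, and let $B_2^r$ be its closed unit ball. For $R_0\ge0$ put $x_0=R_0e_{r+1}$ and
\begin{equation}\label{eq:three}
E_1^-=\{x_0\},\qquad E_1^+=x_0+2\delta_0e_1+\delta_0B_2^r,\qquad E_2^+=x_0-2\delta_0e_1+\delta_0B_2^r.
\end{equation}
The gap is $\delta_0$, and the difference cones are circular with half-angle $\pi/6$. Hence $N=2$, $\kappa=\sqrt3/2$, $R^2=R_0^2+\delta_0^2$ and $cr\le\omega_*^2\le r$.

\begin{example}[Sharp total width]\label{ex:gap}
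Let $\lambda,\widehat\lambda\ge0$ be arbitrary subject to $R+\lambda\ge C\delta_0$, and let $\eta\le1/2$. If the network \eqref{eq:network} makes the classes \eqref{eq:three} strictly separable with probability at least $1-\eta$, then
\[
n+\widehat n\ge c\,\frac{R+\lambda}{\delta_0}\Bigl[1+\omega_*^2+\log\frac1\eta\Bigr].
\]
\end{example}

On this family, Theorem~\ref{thm:second} gives the total width up to an absolute factor. When $R\ge C\delta_0$, the least total width over all choices of the two bias radii is of order $\rho\,[1+\omega_*^2+\log(1/\eta)]$.

\subsection{Necessity of the dependence on cone depth}

\begin{example}[A lower bound for all feature maps]\label{ex:codes}
For every integer $m\ge1$, and for infinitely many $t$ including $t=1$, there is a finite family of class pairs in $[0,1]^{mt}$, each satisfying \eqref{eq:assume} and
\[
N_++N_-\le(m+1)^t,\qquad \delta_0\ge c\sqrt{t/m},\qquad \kappa\ge c/m,\qquad \omega_*^2\le mt,
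\]
with the following property. If one random map $F:\R^{mt}\to\R^{\widehat n}$ makes each member strictly separable with probability at least $1/2$, then $\widehat n+1\ge2^{cmt-1}$.
\end{example}

The radii $\lambda=2\sqrt{mt}$ and $\widehat\lambda=0$ are admissible for the whole family, and $\lambda/\delta_0\le Cm$. The case $t=1$ therefore rules out a width polynomial in all of $N$, $\lambda/\delta_0$, $1/\kappa$ and $\omega_*$. Now fix a small $\kappa$, and suppose that $e^{CL}$ in \eqref{eq:second} can be replaced by $C(\kappa)N^\beta$ for all classes of depth at least $\kappa$. Taking $m=\lfloor c/\kappa\rfloor$ and $t\to\infty$ gives $\beta\ge c/(\kappa\log(1/\kappa))$. Theorem~\ref{thm:second} allows $\beta=C/\kappa^2$.

\subsection{Comparison with earlier work}\label{sec:related}

\paragraph{Separation by random layers.}
The closest result is that of Liu and Yang \cite{ly}; Table~\ref{tab} compares the two. Since $L_2\le N_-\rho^2\log(4N)/\kappa$, their conditions with a large enough constant imply \eqref{eq:first} and \eqref{eq:second}. Their choice $\widehat\lambda=\delta_0$ is allowed. Their wider first layer also separates each $\Phi(E_j^-)$ from $\Phi(S^+)$, a property that we neither use nor claim.

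\begin{table}[ht]
\centering
\caption{Growth of the sufficient widths in one parameter when the others are fixed. The bias radius $\lambda$ is the smallest allowed, and implied constants depend on the fixed parameters.}\label{tab}
\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
&\multicolumn{2}{l}{First width $n$}&\multicolumn{2}{l}{Second width $\widehat n$}\\
Parameter&Liu--Yang&This paper&Liu--Yang&This paper\\
\midrule
$\rho$&$e^{O(\rho^2)}$&$O(1)$&$e^{O(\rho^2\log\rho)}$&$O(\rho)$\\
$N_+=N_-=M$&$M^{O(1)}$&$O(\log M)$&$e^{O(M\log M)}$&$M^{O(1)}$\\
$1/\kappa$&$e^{O(1/\kappa)}$&$O(\kappa^{-2})$&$e^{O(\kappa^{-1}\log(1/\kappa))}$&$e^{O(\log^2(1/\kappa))}$\\
$1/\eta$&$O(\log(1/\eta))$&$O(\log(1/\eta))$&$\log^{O(1)}(1/\eta)$&$O(\log(1/\eta))$\\
$\omega_*$&$O(\omega_*^2)$&$O(\omega_*^2)$&$O(\omega_*^2)$&$O(\omega_*^2)$\\
\bottomrule
\end{tabular}
\end{table}

The theorems of \cite{dirksen,ghosal} apply to arbitrary bounded classes at positive distance, at widths exponential in a squared Gaussian width or in the dimension. For finite sets and unions of small balls, the second width in \cite{dirksen} is exponential in a power of the inverse gap, and its authors expected that this dependence could be improved. The special case stated after Theorem~\ref{thm:second} makes it linear.

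\paragraph{Polynomial constructions.}
From \cite{ly} we take the cone depth, the Hermite representation of even polynomials by ReLU features, its truncation and change of measure, and the merging of scores through reciprocals. Polynomials were earlier represented by random features in, for instance, \cite{yehudai}. Lemma~\ref{lem:sign} adapts the Chebyshev construction of Klivans and Servedio \cite{ks} and the rational construction of Newman \cite{newman} and Beigel, Reingold and Spielman \cite{brs}. Gaussian smoothing was used to approximate concepts with a margin in \cite{ckkms}. Combining pairwise tests to distinguish unions of convex sets is familiar in statistics \cite{gjn}, and choosing the scale by the distance to a set goes back to Whitney \cite{whitney}. What we add is the apex reduction, the dimension-free localization of polynomials by ReLU features, and the control of the error relative to the distance from the apexes.

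\paragraph{Lower-bound methods.}
Example~\ref{ex:shallow} uses the recession argument of \cite{ly}. Example~\ref{ex:gap} combines \v Sid\'ak's inequality with Gaussian concentration, as is done in discrepancy theory \cite{rothvoss}. Example~\ref{ex:codes} applies Forster's theorem \cite{forster} to an encoding of the inner product that originates in communication complexity \cite{aw,rubinstein}.

\section{Conclusions}\label{sec:conclusions}

For classes with pointed difference cones, a small gap costs only a linear factor in the width of a two-layer random ReLU network, and many cells cost only a polynomial factor. With $N$ and $\kappa$ fixed, the total width is at most of order $(\lambda/\delta_0)[1+\omega_*^2+\log(1/\eta)]$, and three cells already require this much.

We have not determined the best dependence on $\kappa$. The optimal exponent of $N$ lies between $c/(\kappa\log(1/\kappa))$ and $C/\kappa^2$. Also, Example~\ref{ex:gap} concerns $n+\widehat n$, and does not say how the width must be divided between the layers.

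\appendix

\section{Proof of the first-layer reduction}\label{app:first}

Subsection~\ref{app:sampling} proves a sampling estimate that is uniform over all scales and is used for both layers. Subsection~\ref{app:apex} constructs the apexes, and Subsection~\ref{app:transport} carries them through the first layer.

We use the following standard facts \cite{vershynin}. For a bounded set $U$, we have $c\rad U\le\gamma(U)\le2w(U)+\rad U$, and
\begin{equation}\label{eq:conc}
\Bigl\|\sup_{\xi\in U}|\ip g\xi|\Bigr\|_{L^k}\le\gamma(U)+C\sqrt k\,\rad U\qquad(k\ge2).
\end{equation}
If $U$ is the union of $J$ sets $U_l$, then $\gamma(U)\le\max_l\gamma(U_l)+C\sqrt{\log J}\,\rad U$. A linear map multiplies $\gamma$ by at most its operator norm. Finally, let $G$ be a standard Gaussian matrix with $J$ rows and let $\rad T\le1$. Then
\begin{equation}\label{eq:matrix}
\norm{\gamma(GT)}_{L^k}\le C\sqrt J\,\bigl(\gamma(T)+\sqrt k\bigr),\qquad
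\norm{\rad(GT)}_{L^k}\le C\bigl(\sqrt J+\gamma(T)+\sqrt k\bigr).
\end{equation}
The first bound follows from Minkowski's inequality and \eqref{eq:conc}, because $G^\top z$ has the law of $\norm z\,g$. The second is Chevet's inequality combined with Gaussian concentration.

\subsection{Sampling difference quotients}\label{app:sampling}

For $t>0$ define, coordinatewise,
\[
\Delta_t(z,\xi)=\frac{\sigma(z+t\xi)-\sigma(z)}t.
\]

\begin{lemma}\label{lem:chain}
For every $z\in\R^J$ and bounded $U\subset\R^J$, the set $U'=\{\Delta_t(z,\xi):\xi\in U,\ t>0\}$ satisfies $\gamma(U')\le C\gamma(U)$ and $\rad U'\le\rad U$.
\end{lemma}

\begin{proof}
We may assume $0\in U$, and then $0\in U'$. The $a$th coordinate of $\Delta_t(z,\xi)$ lies between $0$ and $\xi_a$, which gives the radius bound. By convexity of $\sigma$, this coordinate is nondecreasing in $t$. Thus, for $t'<t$,
\[
\norm{\Delta_t(z,\xi)-\Delta_{t'}(z,\xi)}^2\le\phi(t)-\phi(t'),\qquad \phi(t)=\sum_a|\xi_a|\,\Delta_t(z_a,\xi_a).
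\]
The range of $\phi$ lies in an interval of length $\norm\xi^2$. Splitting this interval into $\nu$ equal parts shows that the curve $t\mapsto\Delta_t(z,\xi)$ contains a $\norm\xi/\sqrt\nu$-net of at most $\nu$ points.

Talagrand's majorizing measure theorem \cite{talagrand} states that $w(U)$ is comparable, up to absolute factors, to
\[
\inf\ \sup_{\xi\in U}\sum_{l\ge0}2^{l/2}\dist(\xi,U_l).
\]
The infimum is over subsets $U_l\subset U$ with $|U_0|=1$ and $|U_l|\le2^{2^l}$. Take a nearly optimal sequence. Let $U'_0=\{0\}$, and let $U'_{l+1}$ be the union, over $\xi\in U_l$, of the above nets with $\nu=2^{2^l}$. Then $|U'_{l+1}|\le2^{2^{l+1}}$. Since $\Delta_t(z,\cdot)$ is $1$-Lipschitz,
\[
\dist\bigl(\Delta_t(z,\xi),U'_{l+1}\bigr)\le\dist(\xi,U_l)+2^{-2^{l-1}}\rad U.
\]
The same theorem, applied to $U'$, gives $w(U')\le C(w(U)+\rad U)\le C\gamma(U)$.
\end{proof}

\begin{lemma}[Sampling with sparse coefficients]\label{lem:sample}
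Let $g$ be a standard Gaussian vector, and let $z,A$ be real random variables that may depend on $g$. Assume $|A|\le B$ and $\Pp(A\ne0\mid g)\le q\le1$. Write $\Eh$ for the average over $M$ independent copies of $(g,z,A)$. If $k\ge2$, $Mq\ge k$ and $\rad T\le1$, then
\[
\Bigl\|\sup_{v\in T,\,t>0}\bigl|(\Eh-\E)\,A\,\Delta_t(z,\ip gv)\bigr|\Bigr\|_{L^k}\le CB\sqrt{q/M}\,\bigl(\gamma(T)+\sqrt k\bigr).
\]
Moreover, $\norm{(\Eh-\E)A}_{L^k}\le CB\sqrt{qk/M}$ and $\norm{(\Eh A^2)^{1/2}}_{L^k}\le CB\sqrt q$.
\end{lemma}

\begin{proof}
Put $q(g)=\Pp(A\ne0\mid g)$. Form an index set $I$ by including $a$ whenever $A_a\ne0$, and otherwise with probability $(q-q(g_a))/(1-q(g_a))$, independently over $a$. Then $\Pp(a\in I\mid g_a)=q$, so $I$ is independent of $(g_a)_{a\le M}$. Its size $J$ is binomial, and $\norm J_{L^k}\le C(Mq+k)\le CMq$. Let $G$ be the matrix with rows $g_a$, $a\in I$.

Symmetrize with independent standard Gaussians $\zeta_a$. Given the sample, the contraction principle lets us replace $A_a$ by $B\one_{\{a\in I\}}$ \cite[Chapters~4 and~6]{lt}. The first quantity in the lemma is therefore at most
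\[
\frac{CB}M\Bigl\|\sup_{v,t}\Bigl|\sum_{a\in I}\zeta_a\Delta_t(z_a,\ip{g_a}v)\Bigr|\Bigr\|_{L^k}
\le\frac{CB}M\bigl\|\gamma(GT)+\sqrt k\,\rad(GT)\bigr\|_{L^k}.
\]
Here we used \eqref{eq:conc} and Lemma~\ref{lem:chain}, whose bounds do not depend on $(z_a)$. Given $I$, the matrix $G$ is standard Gaussian. By \eqref{eq:matrix}, the right side is at most $CBM^{-1}\norm{\sqrt J+\sqrt k}_{L^k}(\gamma(T)+\sqrt k)$, which proves the first claim. The other two follow from symmetrization and $\sum_aA_a^2\le B^2J$.
\end{proof}

\subsection{Construction of the apexes}\label{app:apex}

\begin{proof}[Proof of Proposition~\ref{prop:apex}]
Fix $\alpha$ and a unit vector $u_\alpha$ with $\ip{u_\alpha}{x-y}\ge\kappa\norm{x-y}$ for $x\in E_\alpha^+$ and $y\in E_\alpha^-$. This inequality makes $\ip{u_\alpha}\cdot$ coercive on the closed set $E_\alpha^+$, so it has a minimizer $x_\alpha$ there. Likewise it has a maximizer $y_\alpha$ on $E_\alpha^-$. Put
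\[
p_\alpha=\tfrac12(x_\alpha+y_\alpha),\qquad r_\alpha=\norm{x_\alpha-y_\alpha}\ge\delta_0.
\]
For $x\in E_\alpha^+$ we have $\ell_\alpha(x)\ge\ell_\alpha(x_\alpha)\ge\kappa r_\alpha/2$ and
\[
\kappa\norm{x-y_\alpha}\le\ell_\alpha(x)-\ell_\alpha(y_\alpha)=\ell_\alpha(x)+\ell_\alpha(x_\alpha)\le2\ell_\alpha(x).
\]
Hence $\kappa\norm{x-p_\alpha}\le3\ell_\alpha(x)$ and $\kappa d_\alpha(x)\le5\ell_\alpha(x)$. The negative cell is symmetric, so (A1) holds.

Choose $x^\circ\in E_\alpha^+$ and $y^\circ\in E_\alpha^-$ of norm at most $R$. The values of $\ip{u_\alpha}\cdot$ at $x_\alpha$, $y_\alpha$ and $p_\alpha$ lie between its values at $y^\circ$ and $x^\circ$. Together with the bounds above at $x=x^\circ$, this gives
\begin{equation}\label{eq:size}
|\ip{u_\alpha}{p_\alpha}|\le R,\qquad r_\alpha\le2R/\kappa,\qquad\norm{p_\alpha}\le7R/\kappa.
\end{equation}
So $d_{\alpha'}(p_\alpha)\le16R/\kappa$, and (A2) follows.

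We prove a little more than (A3). Let $\lambda\ge R+\delta_0$, and add an index $0$ with $p_0=0$ and $r_0=\lambda$. Let $S'$ consist of $S$ and all apexes, and define
\begin{equation}\label{eq:T}
T=\bigl\{(x-p_\alpha)/d_\alpha(x):x\in S',\ \alpha\text{ a pair or }0\bigr\}.
\end{equation}
For $\alpha=(i,j)$ and $x\in E_l^+$, write
\[
\frac{x-p_\alpha}{d_\alpha(x)}=\frac{x-y_\alpha}{d_\alpha(x)}+\frac{y_\alpha-p_\alpha}{d_\alpha(x)}.
\]
The first term lies in $K_{lj}$ and has norm at most $2$. The second lies on a fixed segment from the origin of length at most $1$. For $x\in S^-$, use $x_\alpha$ in place of $y_\alpha$. For $\alpha=0$, use a point of the opposite class of norm at most $R$. Thus $T$ is a union of at most $CN^2$ subsets of the unit ball, each with $\gamma\le C(1+\omega_*)$. It follows that $\gamma(T)\le C\Omega$.
\end{proof}

\subsection{Passage through the first layer}\label{app:transport}

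\begin{proof}[Proof of Theorem~\ref{thm:first}]
Keep the notation of the last proof. Here $(g,b)$ denotes the weights and the bias of one neuron, and $\Eh$ is the average over the $n$ neurons.

\paragraph{The probabilistic estimates.}
For each pair $\alpha$ define
\[
A_\alpha=\sqrt{\pi/2}\,\sgn\ip g{u_\alpha}-2\lambda^{-1}\ip{u_\alpha}{p_\alpha}\sgn b.
\]
By \eqref{eq:size}, $|A_\alpha|\le4$. Since $A_\alpha$ is odd in $(g,b)$,
\begin{equation}\label{eq:linear}
2\,\E A_\alpha\sigma(\ip gx+b)=\E A_\alpha(\ip gx+b)=\ell_\alpha(x).
\end{equation}
Let $\mathcal R_A(x)=(\Eh-\E)A\,\sigma(\ip gx+b)$, and let $\epsilon=c_0\kappa$ with $c_0$ a small absolute constant. Apply Lemma~\ref{lem:sample} with $q=1$, $k=C\Omega^2$, $z=\ip g{p_\alpha}+b$, $t=d_\alpha(x)$ and the set \eqref{eq:T}. Apply also its scalar part to $A\sigma(b)$, and \eqref{eq:matrix} to $W$. Markov's inequality and a union bound over at most $CN^2$ events show that, with probability at least $1-\eta/2$,
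\begin{gather*}
|\mathcal R_A(x)-\mathcal R_A(p_\alpha)|\le\epsilon\,d_\alpha(x),\qquad|\mathcal R_A(0)|\le\epsilon\lambda,\\
\rad(WT)\le C\sqrt n,\qquad\gamma(WT)\le C\sqrt n\,\Omega.
\end{gather*}
These bounds hold for all $x\in S'$, all $\alpha$ including $0$, and all $A$ among $1$ and the $A_{\alpha'}$. We work on this event. In particular $|\mathcal R_A(x)|\le2\epsilon(\norm x+\lambda)$ on $S'$. By Lemma~\ref{lem:chain}, the sets
\begin{equation}\label{eq:U}
U_\alpha=\Bigl\{\frac{\Phi(x)-\Phi(p_\alpha)}{d_\alpha(x)}:x\in S'\Bigr\}
\quad\text{satisfy}\quad\rad U_\alpha\le C,\quad\gamma(U_\alpha)\le C\Omega.
\end{equation}
Jensen's inequality gives $\E\sigma(\ip gx+b)\ge\max\{\norm x/\sqrt{2\pi},\lambda/4\}\ge(\norm x+\lambda)/7$. Combining this with the bound on $\mathcal R_1$, with \eqref{eq:U} for $\alpha=0$, and with $\norm{\Phi(0)}\le\sqrt2\lambda$, we obtain
\begin{equation}\label{eq:height}
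c(\norm x+\lambda)\le h(x)\le\norm{\Phi(x)}\le C(\norm x+\lambda)\qquad(x\in S').
\end{equation}
Hence $\norm{\pi(x)}\le C$ on $S'$.

\paragraph{The new apexes and property (A2).}
For each pair $\alpha$ set
\[
p'_\alpha=\pi(p_\alpha),\qquad r'_\alpha=\frac{r_\alpha}{r_\alpha+\norm{p_\alpha}+\lambda}\le1,
\]
and let $d'_\alpha$ be the associated distance function. By \eqref{eq:size}, $r'_\alpha\ge\kappa\delta_0/(8\lambda)$ and $r_\alpha/\lambda\le10r'_\alpha/\kappa$. The linear map $\Pi_\alpha z=z-\ip\be z\,\Phi(p_\alpha)/h(p_\alpha)$ has norm at most $C$, and
\begin{equation}\label{eq:chart}
\pi(x)-p'_\alpha=\frac{\Pi_\alpha\bigl(\Phi(x)-\Phi(p_\alpha)\bigr)}{h(x)}.
\end{equation}
Adding $\norm{x-p_\alpha}$ to the numerator and the denominator of $r'_\alpha$ shows that $r'_\alpha\le\sqrt2\,d_\alpha(x)/(\norm x+\lambda)$. With \eqref{eq:U}--\eqref{eq:chart}, this yields
\begin{equation}\label{eq:dupper}
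d'_\alpha(\pi(x))\le C\,d_\alpha(x)/h(x)\qquad(x\in S').
\end{equation}
Property (A2) follows, because
\[
d'_{\alpha'}(p'_\alpha)\le C\min\Bigl\{1,\frac{d_{\alpha'}(p_\alpha)}{\norm{p_\alpha}+\lambda}\Bigr\}
\le\frac{C\rho}\kappa\min\Bigl\{1,\frac{r_\alpha}{\norm{p_\alpha}+\lambda}\Bigr\}\le\frac{C\rho}\kappa\,r'_\alpha.
\]

\paragraph{Property (A1).}
Let $a\in\R^n$ list the values of $\sqrt{2/n}\,A_\alpha$ on the $n$ neurons. Then $\norm a\le4\sqrt2$, and $\ip a{\Phi(x)}=\ell_\alpha(x)+2\mathcal R_{A_\alpha}(x)$ by \eqref{eq:linear}. Put $a'=a-\ip a{\Phi(p_\alpha)}\,\be/h(p_\alpha)$. We have $\norm{a'-a}\le C\epsilon$ and $\ip{a'}{\Phi(p_\alpha)}=0$. Therefore
\[
\bigl|\ip{a'}{\Phi(x)}-\ell_\alpha(x)\bigr|=\bigl|\ip{a'}{\Phi(x)-\Phi(p_\alpha)}-\ell_\alpha(x)\bigr|\le C\epsilon\,d_\alpha(x)\le\frac\kappa{10}d_\alpha(x).
\]
Let $u'_\alpha$ be the orthogonal projection of $a'/7$ onto $\be^\perp$. The associated affine function satisfies
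\begin{equation}\label{eq:newsign}
\pm\ell'_\alpha(\pi(x))=\pm\frac{\ip{a'}{\Phi(x)}}{7h(x)}\ge\frac{\kappa\,d_\alpha(x)}{70\,h(x)}\qquad(x\in E_\alpha^\pm).
\end{equation}
Together with \eqref{eq:dupper}, this proves (A1).

\paragraph{Property (A3).}
We need a converse to \eqref{eq:dupper}. Let $\alpha=(i,j)$ and $x\in E_l^+$. By \eqref{eq:size} and \eqref{eq:height}, $h(y_\alpha)\le C\lambda/\kappa\le Ch(x)/\kappa$. Apply \eqref{eq:newsign} for the pair $\alpha'=(l,j)$ at the points $x$ and $y_\alpha$. This gives
\[
\norm{\pi(x)-\pi(y_\alpha)}\ge c\kappa\Bigl[\frac{d_{\alpha'}(x)}{h(x)}+\frac{d_{\alpha'}(y_\alpha)}{h(y_\alpha)}\Bigr]\ge c\kappa^2\frac{\norm{x-y_\alpha}}{h(x)}.
\]
Also $\norm{\pi(y_\alpha)-p'_\alpha}\le Cr_\alpha/\lambda\le Cr'_\alpha/\kappa$ by \eqref{eq:dupper}, and $d_\alpha(x)\le\norm{x-y_\alpha}+2r_\alpha$. Hence
\[
d_\alpha(x)/h(x)\le C\kappa^{-3}d'_\alpha(\pi(x)).
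\]
The same holds on $S^-$, with $x_\alpha$ in place of $y_\alpha$. By \eqref{eq:chart}, each vector $(\pi(x)-p'_\alpha)/d'_\alpha(\pi(x))$ is thus an element of $\Pi_\alpha U_\alpha$ multiplied by a number in $[0,C\kappa^{-3}]$. Now (A3) follows from \eqref{eq:U}.
\end{proof}

\section{Proof of the two-layer theorem}\label{app:second}

Subsection~\ref{app:scale} bounds the cost of sampling a function of a given scale, and shows that localized polynomials are such functions. Subsection~\ref{app:target} builds an approximate separator from them. Subsection~\ref{app:finish} cancels the error at the apexes and completes the proof of Theorem~\ref{thm:second}.

Fix a first layer satisfying the conclusions of Theorem~\ref{thm:first}. All probabilities now refer to the second layer. Put $Y^\pm=\pi(S^\pm)$ and $Y=Y^+\cup Y^-$. We drop the primes from the new apex system and denote its parameters by $(\kappa_1,\delta,\Lambda,\Gamma)$. Thus $\delta=\kappa\delta_0/(8\lambda)$.

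Write a row of $\widehat W$ as $g+g_0\be$ and its bias as $\widehat\lambda\xi$. Here $g$ is standard Gaussian in $\be^\perp$, $g_0\sim N(0,1)$, $\xi$ is uniform on $[-1,1]$, and the three are independent. For $x\in S$, the output of this neuron before normalization is
\begin{equation}\label{eq:neuron}
h(x)\,\sigma\bigl(\ip g{\pi(x)}+g_0+\theta(x)\xi\bigr),\qquad0\le\theta(x):=\widehat\lambda/h(x)\le C\delta/\kappa.
\end{equation}
Let $\Eh$ be the average over the $\widehat n$ neurons. A \emph{coefficient} is a bounded measurable function $A(g,g_0,\xi)$. It defines the functions
\[
\Net A(y)=\E A\,\sigma(\ip gy+g_0),\qquad\Neth A(y)=\Eh A\,\sigma(\ip gy+g_0).
\]

Go through the apexes in order of increasing radius. Keep $p_\alpha$ if its distance from every apex already kept is at least $r_\alpha$. Let $\cP$ be the set of kept points, write $r_p,d_p$ for their radii and distance functions, and put $D=\min_{p\in\cP}d_p$. If $p_\alpha$ is discarded because of $p$, then $d_p(y)\le\norm{y-p_\alpha}+2r_\alpha$. Consequently,
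\begin{equation}\label{eq:net}
\delta\le D\le3\min_\alpha d_\alpha,\qquad\norm{p-p'}\ge\max\{r_p,r_{p'}\}\quad(p\ne p'\in\cP).
\end{equation}
We measure errors by
\[
\norm f_*=\max_{p\in\cP}|f(p)|+\max_{p\in\cP}\sup_{y\in Y\cup\cP}\frac{|f(y)-f(p)|}{d_p(y)}.
\]
If $f$ vanishes on $\cP$, then $|f|\le\norm f_*\,D$ on $Y$.

\subsection{Functions of a given scale}\label{app:scale}

Say that $f$ \emph{has scale} $s$ if, for every $0<\epsilon\le1$, there is a coefficient $A=A(g,g_0)$ with
\begin{equation}\label{eq:scale}
\norm{\Net A-f}_*\le\epsilon,\qquad
|A|\Bigl(1+\max_{p\in\cP}|\ip gp+g_0|\Bigr)\le\frac Us,\qquad
\Pp(A\ne0\mid g)\le Us,
\end{equation}
where $U=(e^L/\epsilon)^{C_0}$. The absolute constant $C_0$ is taken large enough for Lemmas~\ref{lem:local} and~\ref{lem:interp}.

Let $M_0\ge1$ be a parameter, to be chosen at the end. Assume that
\begin{equation}\label{eq:M0}
\widehat n\ge M_0\bigl[(\Gamma+N)^2+k\bigr],\qquad k=2+\log\frac{2(N+1)}\eta.
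\end{equation}
Define
\[
\err(A,f)=\norm{\Neth A-f}_*+\Eh|A\xi|+\bigl(\Eh A^2/M_0\bigr)^{1/2}.
\]
This is a seminorm in the pair $(A,f)$. Its second term will control the bias in \eqref{eq:neuron}, and its third the norm of the readout.

\begin{lemma}\label{lem:cost}
If $f$ has scale $s\ge1/M_0$, then some coefficient $A$ satisfies $\norm{\err(A,f)}_{L^k}\le e^{CL}(sM_0)^{-c}$.
\end{lemma}

\begin{proof}
Let $\epsilon=(sM_0)^{-1/(8C_0+4)}$, and let $A'$ satisfy \eqref{eq:scale}. Then $\E|A'|\le U^2$. Put $\epsilon'=\epsilon/U^2$ and $A=A'\one_{\{|\xi|\le\epsilon'\}}/\epsilon'$. We have $\Net A=\Net A'$ and $\E|A\xi|\le\epsilon$.

Use Lemma~\ref{lem:sample} with $M=\widehat n$, $B=U^3/(\epsilon s)$ and $q=\min\{1,Us\}$. The condition $\widehat nq\ge k$ holds by \eqref{eq:M0}. For each $p\in\cP$, apply the first estimate with $z=\ip gp+g_0$ and $T=\{(y-p)/d_p(y):y\in Y\cup\cP\}$, for which $\gamma(T)\le\Gamma+N$. Apply the second estimate to $A\sigma(\ip gp+g_0)$ and to $|A\xi|$, and the third to $A$. Since $B\sqrt q\le U^4/(\epsilon\sqrt s)$, adding the bounds gives
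\[
\norm{\err(A,f)}_{L^k}\le2\epsilon+CNU^4\epsilon^{-1}(sM_0)^{-1/2}=\bigl(2+CNe^{4C_0L}\bigr)\epsilon.\qedhere
\]
\end{proof}

For a polynomial $Q(v)=\sum_l\ip{\mathsf T_l}{v^{\otimes l}}$ with symmetric tensors $\mathsf T_l$, let $[Q]$ be the sum of their Hilbert--Schmidt norms. This norm is submultiplicative, because symmetrization is an orthogonal projection.

For a standard Gaussian vector $G$, the Hermite tensors $\mathsf H_l(G)$ are defined by
\[
e^{\ip Gv-\norm v^2/2}=\sum_{l\ge0}\ip{\mathsf H_l(G)}{v^{\otimes l}}/l!.
\]
For symmetric $\mathsf T$, the variable $\ip{\mathsf T}{\mathsf H_l(G)}$ has $L^2$ norm $\sqrt{l!}\,\norm{\mathsf T}$, and its $L^4$ norm is at most $3^{l/2}$ times as large \cite[Chapters~3 and~5]{janson}. For even $l\ge2$ and $Z\ne0$, conditioning on $\ip GZ$ and integrating by parts twice gives
\begin{equation}\label{eq:hermite}
\E\ip{\mathsf T}{\mathsf H_l(G)}\,\sigma(\ip GZ)=\mu_l\frac{\ip{\mathsf T}{Z^{\otimes l}}}{\norm Z^{l-1}},\qquad|\mu_l|=\frac{(l-3)!!}{\sqrt{2\pi}}\ge c\,l^{-3/2}\sqrt{l!};
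\end{equation}
see also \cite[Appendix~B.2]{ly}.

We use the denominator in \eqref{eq:hermite} to localize. For an integer $m\ge2$, define
\[
\psi(t)=\sqrt{1+t^2}\,\Bigl(\frac{2t}{1+t^2}\Bigr)^{2m}=\sqrt{1+t^2}\,(\cosh\log t)^{-2m}.
\]

\begin{lemma}[Localized polynomials]\label{lem:local}
Let $p\in\cP$, $0<r\le s\le C$ and $2\le m\le CL$. Let $Q$ have degree at most $m$, with $[Q]\le e^m$. Then
\begin{equation}\label{eq:block}
f(y)=s\,\psi(t)\,Q(v),\qquad v=\frac{y-p}s,\qquad t=\frac{(\norm{y-p}^2+r^2)^{1/2}}s,
\end{equation}
has scale $s$.
\end{lemma}

\begin{proof}
Put $s_1=\sqrt{r^2+s^2}$ and $Z=(y-p,s_1)$, so that $\norm Z^2=s^2(1+t^2)$. Then
\[
s\psi(t)=4^m\norm Z\,\Bigl(\frac{s^2}{\norm Z^2}\Bigr)^m\Bigl(1-\frac{s^2}{\norm Z^2}\Bigr)^m,
\qquad
f(y)=4^m\sum_{\nu=0}^m(-1)^\nu\binom m\nu\frac{s^{2m+2\nu}Q(v)}{\norm Z^{2m+2\nu-1}}.
\]
Write $s=(s/s_1)s_1$ and regard $s_1$ as the last coordinate of $Z$. The numerator then becomes a homogeneous polynomial in $Z$, of even degree $2m+2\nu$ and norm at most $[Q]$. By \eqref{eq:hermite}, with $\zeta\sim N(0,1)$ independent of $g$,
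\[
f(y)=\E A_0(g,\zeta)\,\sigma(\ip g{y-p}+s_1\zeta),\qquad\norm{A_0}_{L^4}\le e^{Cm}.
\]

Let $U_1=(e^L/\epsilon)^C$ and $U_2=C\sqrt{L+\log(1/\epsilon)}$. Let $\mathcal G$ be the event that $|A_0|\le U_1$, $|\zeta|\le U_2$, and $|\ip g{p'}|\le U_2$ for all $p'\in\cP$. By H\"older's inequality, inserting $\one_{\mathcal G}$ in the expectation changes $f$ by at most $C\norm{A_0}_{L^4}\Pp(\mathcal G^c)^{1/2}$ in $\norm\cdot_*$. For suitable constants this is at most $\epsilon$, by Markov's inequality and the Gaussian tail bound.

Let $\varphi$ be the standard normal density. Substitute $\zeta=(g_0+\ip gp)/s_1$ and define
\[
A(g,g_0)=A_0(g,\zeta)\,\one_{\mathcal G}(g,\zeta)\,\frac{\varphi(\zeta)}{s_1\varphi(g_0)}.
\]
Then $\Net A$ is the truncated expectation. On the support of $A$ we have $|g_0|\le CU_2$, and hence $1/\varphi(g_0)\le(e^L/\epsilon)^C$. Given $g$, this support confines $g_0$ to an interval of length $2U_2s_1\le3U_2s$. All three conditions in \eqref{eq:scale} follow.
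\end{proof}

\subsection{A separator assembled from all scales}\label{app:target}

Fix an absolute constant $C_1$ larger than three times every value of every $d_\alpha$ on $Y\cup\cP$. For $0<r\le C_1$, let
\[
\mathcal S(r)=\{re^{l/m}:l=0,1,2,\dots\}\cap(0,C_1].
\]
We use two properties of this grid. First, for every $a>0$,
\begin{equation}\label{eq:grid}
\sum_{s\in\mathcal S(r)}\min\{a/s,\,s/a\}\le Cm.
\end{equation}
Second, if $r\le a\le C_1$, then some $s\in\mathcal S(r)$ satisfies
\begin{equation}\label{eq:hit}
s\le a<e^{1/m}s,\qquad s\,\psi(a/s)\ge a\cosh(1/m)^{-2m}\ge ae^{-1/m}\ge a/2.
\end{equation}
The next lemma is needed only for the bounds $L_2$ and $L_3$.

\begin{lemma}\label{lem:sign}
Let $0<\varepsilon\le1/2$. There is a polynomial $P$ in the entries of $X\in[-1,1]^{N_+\times N_-}$ with the following properties. If all entries of some row are at least $\varepsilon$, then $P\ge1$. If all entries of some column are at most $-\varepsilon$, then $P\le-1$. The degree of $P$ and the logarithm of the sum of its absolute coefficients are at most
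\[
C\log(4N)\min\bigl\{N_+\varepsilon^{-1/2},\ N_-\varepsilon^{-1/2},\ N\log^2(1/\varepsilon)\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $a,b$ be univariate polynomials that are at least $1$ on $[-1,1]$, with $a/b\le2$ on $[-1,0]$ and $a/b\ge8N$ on $[\varepsilon,1]$. Define
\[
s_j=\sum_i\frac{a(X_{ij})}{b(X_{ij})},\qquad b_j=\prod_ib(X_{ij}),\qquad
P=\Bigl(2-8N_+\sum_j\frac1{s_j}\Bigr)\prod_jb_js_j.
\]
Each $b_js_j$ is a polynomial and is at least $1$, and $P$ is a polynomial. In the row case every $s_j\ge8N$, so the bracket is at least $1$. In the column case some $s_j\le2N_+$, so the bracket is at most $-2$.

First take $b=1$ and $a(x)=1+\mathsf C_\nu(1+x)^2$, where $\mathsf C_\nu$ is the Chebyshev polynomial of degree $\nu=\lceil\varepsilon^{-1/2}\log(8N)\rceil$. This choice is admissible because $\mathsf C_\nu(1+x)\ge e^{\nu\sqrt\varepsilon}/2$ for $x\ge\varepsilon$. It gives degree at most $2\nu N_-$ and coefficient sum at most $e^{C\nu N_-}$. Applying it to $-X^\top$ and changing the sign gives the bound with $N_+$.

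Next take $J=\lceil\log_2(1/\varepsilon)\rceil$, $\nu=\lceil\log(8N)\rceil$, and
\[
a(x)=\prod_{l=0}^J\bigl[1+(1+2^lx)^2\bigr]^\nu,\qquad b(x)=a(-x).
\]
The ratio $[1+(1+u)^2]/[1+(1-u)^2]$ is at least $1$ for $u\ge0$, and at least $5$ for $1\le u\le2$. For $x\in[\varepsilon,1]$, one of the numbers $2^lx$ lies in $[1,2]$. So this choice is also admissible. It gives degree at most $CN\nu J$ and coefficient sum at most $e^{CN\nu J^2}$.
\end{proof}

\begin{lemma}[The target function]\label{lem:target}
There are an integer $2\le m\le CL$ and functions $f,f_0$ with
\[
\pm f_0\ge D/4\ \text{ on }Y^\pm,\qquad\norm{f-f_0}_*\le10^{-3}N^{-3}.
\]
The function $f$ is a sum of functions as in Lemma~\ref{lem:local}. It uses at most $N$ centers $p$. Each center has one radius $r\ge\delta$, and one term for each $s\in\mathcal S(r)$.
\end{lemma}

\begin{proof}\leavevmode
\paragraph{Case one: $L=L_1$.}
Let $H=\max_i\min_j\ell_{(i,j)}$. By (A1) and \eqref{eq:net},
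\[
\pm H\ge\kappa_1D/3\ \text{ on }Y^\pm,\qquad|H(y+z)-H(y)|\le\max_\alpha|\ip{u_\alpha}z|.
\]
Choose a large absolute constant $C_3$, and then a large absolute constant $C_2$. Put
\[
\tau^{-2}=\frac{C_2}{\kappa_1^2}\log\frac{4N}{\kappa_1},\qquad m=\lceil C_3\tau^{-2}\rceil,\qquad
\beta=2N\exp\Bigl(-\frac{\kappa_1^2}{72\tau^2}\Bigr)=2N\Bigl(\frac{\kappa_1}{4N}\Bigr)^{C_2/72}\le\frac14.
\]
Then $m\le CL_1$. For $p\in\cP$, $s\in\mathcal S(r_p)$ and a standard Gaussian vector $z$, define
\[
G_{p,s}^\pm(v)=\Pp\bigl\{\pm H\bigl(p+s(v+\tau z)\bigr)>\kappa_1s/6\bigr\}.
\]
The event $\tau\max_\alpha|\ip{u_\alpha}z|\ge\kappa_1/6$ has probability at most $\beta$. Hence, if $y=p+sv\in Y^\pm$, then $G_{p,s}^\mp(v)\le\beta$ at every scale, and $G_{p,s}^\pm(v)\ge1-\beta$ whenever $s\le D(y)$. With $v=(y-p)/s$ and $t=d_p(y)/s$, set
\[
f_0(y)=\sum_{p\in\cP}\sum_{s\in\mathcal S(r_p)}s\,\psi(t)\bigl[\sigma(G_{p,s}^+(v)-\beta)-\sigma(G_{p,s}^-(v)-\beta)\bigr].
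\]
At $y\in Y^\pm$, no term has the wrong sign. Take $p$ with $d_p(y)=D(y)$, and take $s$ from \eqref{eq:hit} with $a=D(y)$. That term has absolute value at least $(1-2\beta)D(y)/2$. Thus $\pm f_0\ge D/4$ on $Y^\pm$.

We now replace each bracket by a polynomial, and omit the indices $p,s$. The function $G=G^+-G^-$ has the form $G(v)=\E\chi(z+v/\tau)$ with $|\chi|\le1$. Shifting the Gaussian measure gives
\[
G(v)=\E\chi(z)\,e^{\ip zv/\tau-\norm v^2/(2\tau^2)}=\sum_{l\ge0}\ip{\mathsf T_l}{v^{\otimes l}},\qquad\mathsf T_l=\frac{\E\chi(z)\mathsf H_l(z)}{\tau^l\,l!}.
\]
By Cauchy--Schwarz, $\norm{\mathsf T_l}\le\tau^{-l}/\sqrt{l!}$. Let $Q$ be the sum over $l\le m$. Then $[Q]\le\sqrt2\,e^{1/\tau^2}\le e^m$. Define $f$ as $f_0$ with each bracket replaced by its $Q(v)$.

Each term of $f-f_0$ has the form $s\psi(t)[\Theta_1(v)+\Theta_2(v)]$, where
\[
\Theta_1=\min\{G^+,\beta\}-\min\{G^-,\beta\},\qquad\Theta_2=Q-G.
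\]
Put $\Psi(t)=(1+1/t)\psi(t)$. We have $|\psi'(t)|\le(2m+1)\psi(t)/t$, and $\Psi(t)\le12\min\{t,1/t\}$. For a locally Lipschitz $\Theta$, the value and the $y$-gradient of $s\psi(t)\Theta(v)$ are therefore bounded, almost everywhere, by
\[
Cm\,\Psi(t)\bigl(|\Theta(v)|+\norm{\nabla\Theta(v)}\bigr).
\]

Differentiating the Gaussian density and using Cauchy--Schwarz gives $\norm{\nabla G^\pm}\le\sqrt{G^\pm}/\tau$. Hence $|\Theta_1|+\norm{\nabla\Theta_1}\le3\sqrt\beta/\tau$. For $\Theta_2$, note that $\norm v\le t$. If $t\le8$ and $C_3$ is large, then
\[
|\Theta_2|+\norm{\nabla\Theta_2}\le\sum_{l>m}\frac{(l+1)(8/\tau)^l}{\sqrt{l!}}\le2^{-m}.
\]
If $t>8$ and $C_3$ is large, then
\[
|\Theta_2|+\norm{\nabla\Theta_2}\le1+\tau^{-1}+(m+1)\sqrt2\,e^{1/\tau^2}t^m\le(3t/2)^m,
\]
while $\Psi(t)t^m\le2t(4/t)^m\le128\cdot2^{-m}/t$. In both ranges,
\[
\Psi(t)\bigl(|\Theta_2|+\norm{\nabla\Theta_2}\bigr)\le C(3/4)^m\min\{t,1/t\}.
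\]
Sum over $s$ by \eqref{eq:grid}, and then over $p$. Both the supremum and the Lipschitz constant of $f-f_0$ are at most
\[
CNm^2\bigl[\sqrt\beta/\tau+(3/4)^m\bigr].
\]
This bound does not involve the number of scales. For large $C_2$ it is at most $\frac12\cdot10^{-3}N^{-3}$.

\paragraph{Case two: $L=\min\{L_2,L_3\}$.}
One center now suffices. Fix $p\in\cP$, and put $r=\max_\alpha d_\alpha(p)$ and $d_*(y)=(\norm{y-p}^2+r^2)^{1/2}$. Then $d_*\ge D$. The functions $d_\alpha$ are $1$-Lipschitz, so (A2) gives, for every $\alpha$,
\[
d_\alpha\le2d_*,\qquad d_*\le3\max_{\alpha'}d_{\alpha'}\le6\Lambda d_\alpha.
\]
For $s\in\mathcal S(r)$, let $X_\alpha(v)=\ell_\alpha(p+sv)/(64s)$, so that $[X_\alpha]\le1$. Suppose that $y=p+sv\in Y$ and that $t=d_*(y)/s$ lies in $[1/32,32]$. Then all $|X_\alpha(v)|\le1$. By (A1), the matrix $X(v)$ is in the row case of Lemma~\ref{lem:sign} if $y\in Y^+$, and in the column case if $y\in Y^-$, with $\varepsilon=c\kappa^2/\rho$. So $Q(v)=P(X(v))$ satisfies $\pm Q(v)\ge1$ at such points. We may choose $m\le CL$, larger than any given absolute constant, with $\deg Q\le m$ and $[Q]\le e^m$.

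Let $f=f_0$ be the sum of the functions \eqref{eq:block} over $s\in\mathcal S(r)$, and let $y\in Y^\pm$. The terms with $t\in[1/32,32]$ have the correct sign. By \eqref{eq:hit}, one of them has absolute value at least $d_*(y)/2$. The remaining terms have absolute value at most
\[
d_*(y)\,\frac{\psi(t)}t\,e^m\max\{1,t\}^m\le d_*(y)\cdot
\begin{cases}2(4e/t)^m,&t>32,\\ 2(4et^2)^m/t,&t<1/32.\end{cases}
\]
Both bounds are at most $C2^{-m}d_*(y)\min\{t,1/t\}$. By \eqref{eq:grid} they sum to at most $d_*(y)/4$. Hence $\pm f\ge d_*/4\ge D/4$ on $Y^\pm$.
\end{proof}

\subsection{Exact interpolation at the apexes and the final estimate}\label{app:finish}

A small error in $\norm\cdot_*$ may still be far larger than $\delta$ at an apex. The next lemma provides the functions that remove it. For $z:\cP\to\R$, define $\norm z_\cP$ in the same way as $\norm\cdot_*$, with $Y\cup\cP$ replaced by $\cP$.

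\begin{lemma}\label{lem:interp}
If $\norm z_\cP\le1$, there is a function $f$ of scale $s=\delta/(36N^3)$ with $\norm f_*\le7N^2$ and $\norm{f-z}_\cP\le1/(4N)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that $|\ip g{p-p'}|\ge\norm{p-p'}/(2N^2)$ and $|\ip gp|\le C\sqrt{\log(4N)}$ for all $p,p'\in\cP$. A union bound gives $\Pp(\mathcal G)\ge1/2$.

For $g\in\mathcal G$, take as nodes $t_l$ the numbers $\ip gp$, together with one more node at distance $1$ to the left of the smallest. Let $\phi_g$ equal $z(p)$ at $\ip gp$ and $0$ at the extra node. Let it be affine between consecutive nodes and constant beyond the extreme ones. By \eqref{eq:net}, $|z(p)-z(p')|\le\sqrt2\norm{p-p'}$. Hence $|\phi_g|\le1$, the slopes of $\phi_g$ are at most $3N^2$ in absolute value, and $\phi_g(t)=\sum_la_l\sigma(t-t_l)$ with $|a_l|\le6N^2$. Define
\[
A(g,g_0)=\frac{\one_{\mathcal G}}{2s\,\varphi(g_0)\,\Pp(\mathcal G)}\sum_la_l\one_{\{|g_0+t_l|\le s\}},
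\]
so that
\[
f(y):=\Net A(y)=\E\Bigl[\frac1{2s}\int_{-s}^s\phi_g(\ip gy+u)\,du\Bigm|\mathcal G\Bigr].
\]
On the support of $A$ we have $|g_0|\le C\sqrt{\log(4N)}$, and $g_0$ lies in at most $N+1$ intervals of length $2s$. So \eqref{eq:scale} holds with no approximation error. The last formula shows that $|f|\le1$, that $f$ is $6N^2$-Lipschitz, and that $|f-z|\le3N^2s$ on $\cP$. As $\delta\le1$ and $d_p\ge\delta$, we obtain $\norm{f-z}_\cP\le9N^2s/\delta=1/(4N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
By Auerbach's lemma, $(\R^\cP,\norm\cdot_\cP)$ has a basis of unit vectors $z_l$ whose coordinate functionals $z_l^*$ have norm one. Here $1\le l\le|\cP|\le N$. Let $f_l$ be the function given by Lemma~\ref{lem:interp} for $z_l$, and take $f,f_0$ from Lemma~\ref{lem:target}.

\paragraph{Sampling.}
Put $\epsilon_0=c\kappa N^{-3}$ with $c\le10^{-3}$ small, and $M_0=e^{C_4L}/\delta$ with $C_4$ large. Since $\Gamma=C\Omega/\kappa^3$ and $e^L\ge4N/\kappa$, condition \eqref{eq:second} implies \eqref{eq:M0}.

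Apply Lemma~\ref{lem:cost} to each term of $f$, and let $A$ be the sum of the coefficients. The scales form geometric progressions, so
\[
\norm{\err(A,f)}_{L^k}\le Ne^{CL}\sum_{\nu\ge0}\bigl(\delta e^{\nu/m}M_0\bigr)^{-c}\le CNm\,e^{CL}e^{-cC_4L}\le\epsilon_0/e.
\]
The same lemma gives coefficients $A_l$ with $\norm{\err(A_l,f_l)}_{L^k}\le\epsilon_0/e$. By Markov's inequality, all these errors are at most $\epsilon_0$ outside an event of probability $(N+1)e^{-k}\le\eta/2$. We work outside that event.

\paragraph{Correction.}
The linear map $z\mapsto\sum_lz_l^*(z)\,\Neth A_l|_\cP$ differs from the identity by at most $N(\frac1{4N}+\epsilon_0)\le\frac12$ in operator norm. Its inverse therefore has norm at most $2$. Apply the inverse to $z=(f_0-\Neth A)|_\cP$, noting that
\[
\norm z_\cP\le\norm{f_0-\Neth A}_*\le2\cdot10^{-3}N^{-3}.
\]
We obtain numbers $a_l$ with $|a_l|\le2\norm z_\cP$ such that $A^\sharp=A+\sum_la_lA_l$ satisfies $\Neth A^\sharp=f_0$ on $\cP$. Since $\norm{\Neth A_l}_*\le8N^2$,
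\[
\norm{\Neth A^\sharp-f_0}_*\le(1+16N^3)\cdot2\cdot10^{-3}N^{-3}\le\frac1{20}.
\]
The difference vanishes on $\cP$, so its absolute value on $Y$ is at most $D/20$. Thus
\[
\pm\Neth A^\sharp\ge D/5\ge\delta/5\quad\text{on }Y^\pm.
\]
Also $\sum_l|a_l|\le1$, which gives $\Eh|A^\sharp\xi|\le2\epsilon_0$ and $\Eh(A^\sharp)^2\le M_0$.

\paragraph{The readout.}
Let $v\in\R^{\widehat n}$ list the values of $A^\sharp$ on the neurons, normalized to unit length. This list is nonzero by the last display. By \eqref{eq:neuron},
\[
\ip v{F(x)}=\frac{\sqrt2\,h(x)}{(\Eh(A^\sharp)^2)^{1/2}}\;\Eh A^\sharp\sigma\bigl(\ip g{\pi(x)}+g_0+\theta(x)\xi\bigr).
\]
The last average differs from $\Neth A^\sharp(\pi(x))$ by at most $2\epsilon_0\theta(x)\le\delta/10$. For $x\in S^\pm$ we conclude that
\[
\pm\ip v{F(x)}\ge\frac{c\lambda\delta}{\sqrt{M_0}}\ge e^{-CL}\delta_0\sqrt{\delta_0/\lambda}.
\]
Each layer contributes failure probability at most $\eta/2$.
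\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Failure of one layer}

\begin{proof}[Proof of Example~\ref{ex:shallow}]
We have $E_i^+-E_j^-=2v_0+\cone\{v_0,v_i,v_j\}$, and any three distinct vertices are linearly independent. So \eqref{eq:assume} holds.

Suppose that $f(x)=a_0+\sum_{l=1}^na_l\sigma(\ip{g_l}x+b_l)$ is positive on $S^+$ and negative on $S^-$. Let $f_\infty(v)=\sum_{l=1}^na_l\sigma(\ip{g_l}v)$, and let $\Sigma$ be the union of the three segments $[v_0,v_i]$. Following rays inside the cells gives $f_\infty(v)\ge0\ge f_\infty(-v)$ for $v\in\Sigma$. The linear function $f_\infty(v)-f_\infty(-v)$ is thus nonnegative at $v_0,\dots,v_3$. These vectors sum to zero and span $\R^3$, so the linear function vanishes. It follows that $f_\infty=0$ on $\Sigma$.

For each $l$, the four numbers $\ip{g_l}{v_i}$ sum to zero and are almost surely nonzero. Hence $\ip{g_l}\cdot$ changes sign inside one of the three segments. Almost surely no other $\ip{g_{l'}}\cdot$ vanishes at that point. Since $f_\infty$ has no kink there, $a_l=0$. So $f$ is constant, which is impossible.
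\end{proof}

\subsection{The size of a linear region}

\begin{proof}[Proof of Example~\ref{ex:gap}]
Rescale so that $\delta_0=1$, and put $\mu=R_0+\lambda$. By assumption $\mu$ is large and comparable to $R+\lambda$. Let $V$ be either $\R e_1$ or $\R^r$, and let $l=\dim V$.

Almost surely $\Phi$ is affine near $x_0$; let $J$ be its derivative along $V$. For each of the $n+\widehat n$ neurons, let $z_a$ be its preactivation at $x_0$, and let $w_a\in V$ be the gradient of that preactivation along $V$. Set
\[
\mathcal K=\{v\in V:|\ip{w_a}v|\le|z_a|\text{ for all }a\},\qquad s_a=\sqrt l\,|z_a|/\norm{w_a},
\]
with $s_a=\infty$ if $w_a=0$. Checking one layer after the other shows that $F$ is affine on $x_0+\mathcal K$. If $v\in\mathcal K\cap(2e_1+B_2^r)$, then $x_0\pm v\in S^+$, and $F(x_0)$ is the midpoint of the points $F(x_0\pm v)$. So separation fails whenever $\dist(2e_1,\mathcal K)\le1$.

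\paragraph{Small-ball estimates.}
For a first-layer neuron, $z_a$ has density at most $1/\mu$ and is independent of $w_a$. Therefore
\begin{equation}\label{eq:small}
\Pp(s_a<s)\le Cs/\mu\qquad(s>0).
\end{equation}
Let $\mathcal G$ be the event $\norm J_{\mathrm F}\le C\sqrt l\,\norm{\Phi(x_0)}/\mu$, where $\norm\cdot_{\mathrm F}$ is the Frobenius norm. We claim that $\Pp(\mathcal G)\ge0.98$, and that this remains true given the event $\mathcal F$ that $s_a\ge2$ for all first-layer neurons.

In either case, condition also on the set $I$ of first-layer neurons with $z_a>0$. If $I$ is empty, then $J=0$. Otherwise, each neuron in $I$ has been conditioned on an event of probability at least $1/4$, by \eqref{eq:small} and symmetry. So $\E\norm{w_a}^2\le4l$ and $\Pp(z_a<c\mu)\le4c$. By Markov's inequality, with probability at least $0.98$ we have $\sum_I\norm{w_a}^2\le Cl|I|$, and $z_a\ge c\mu$ for at least half of the indices in $I$. These two facts imply $\mathcal G$.

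Now fix a first layer in $\mathcal G$. We show that \eqref{eq:small} holds for second-layer neurons. We may assume $\Phi(x_0)\ne0$. Let $\zeta$ be the component of the weight row along $\Phi(x_0)$, and put $\nu=s\norm J_{\mathrm F}/(\sqrt l\,\norm{\Phi(x_0)})\le Cs/\mu$. The event $s_a<s$ implies
\[
|\zeta+b'|<X+\nu|\zeta|.
\]
Here $b'=\widehat b_a/\norm{\Phi(x_0)}$, and $X\ge0$ depends only on the orthogonal part of the row, with $\E X\le\nu$. Since $\zeta$ is independent of $(b',X)$, the event $|\zeta+b'|<2X$ has probability at most $C\nu$. Splitting according to $j-1\le|\zeta|<j$ shows that $|\zeta+b'|<2\nu|\zeta|$ has probability at most $\sum_{j\ge1}4\nu j\,\varphi(j-1)\le C\nu$. This proves \eqref{eq:small} for the second layer.

\paragraph{The confidence term.}
Take $V=\R e_1$. Then $2e_1\in\mathcal K$ exactly when all $s_a\ge2$. Condition first on $\mathcal F$ and then on a first layer in $\mathcal G$. The neurons within each layer are independent, so
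\[
\eta\ge0.98\,(1-C/\mu)^{n+\widehat n}.
\]
Since $\eta\le1/2$, this gives $n+\widehat n\ge c\mu[1+\log(1/\eta)]$. In particular, the claim holds when $r$ is bounded by an absolute constant.

\paragraph{The dimension term.}
Take $V=\R^r$ with $r$ large, and let $Z$ be a standard Gaussian vector in $V$. \v Sid\'ak's inequality \cite{sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
\[
\Pp_Z(2Z/\sqrt r\in\mathcal K)\ge\exp\Bigl(-\sum_a\chi(s_a)\Bigr),\qquad\chi(s)=-\log\Pp(|\zeta|\le s/2),
\]
where $\zeta\sim N(0,1)$. The function $\chi$ is decreasing and integrable on $(0,\infty)$. So \eqref{eq:small} gives $\E\one_{\mathcal G}\sum_a\chi(s_a)\le C(n+\widehat n)/\mu$.

Suppose that $n+\widehat n\le c\mu r$ with $c$ small. Then $\sum_a\chi(s_a)\le r/128$ with probability at least $0.9$. We use Gaussian concentration in the form $\Pp(Z\in B)\,\Pp(\dist(Z,B)>u)\le e^{-u^2/4}$ \cite[Lecture~8]{ball}. Taking $u=\sqrt r/4$ gives, on the event just described,
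\[
\Pp_Z\bigl\{\dist(2Z/\sqrt r,\mathcal K)>1/2\bigr\}\le e^{-r/128}.
\]
Also $\norm Z/\sqrt r\to1$ in probability as $r\to\infty$. For large $r$, the inequality $\dist(2Z/\norm Z,\mathcal K)\le1$ therefore holds with joint probability at least $0.8$.

Rotations of $\R^r$ fix $x_0$ and preserve the law of $\mathcal K$. Hence $\Pp\{\dist(2e_1,\mathcal K)\le1\}\ge0.8$, which contradicts $\eta\le1/2$. We conclude that $n+\widehat n\ge c\mu r\ge c\mu\omega_*^2$.
\end{proof}

\subsection{Inner products and codes}

\begin{proof}[Proof of Example~\ref{ex:codes}]
Write $*$ for the coordinatewise product. Randriambololona \cite[Theorem~1]{randriam} proved that there is $c_0\in(0,1]$ with the following property. For infinitely many $t$, some binary linear code $\mathcal C\subset\{0,1\}^t$ has dimension at least $c_0t$, and every nonzero word in the $\mathbb F_2$-span of $\mathcal C*\mathcal C$ has weight at least $c_0t$. For $t=1$ take $\mathcal C=\{0,1\}$. Choose a set $I$ of coordinates such that restriction to $I$ is a bijection from $\mathcal C$ onto $\{0,1\}^I$.

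For each nonzero $a=(a^1,\dots,a^m)\in\mathcal C^m$, define the real linear map
\[
M_a:\R^{mt}\to\R^t,\qquad M_ax=\sum_{l=1}^ma^l*x^l.
\]
Its norm is at most $\sqrt m$. Give $x\in\mathcal C^m$ the label $(-1)^{\sum_{i\in I}(M_ax)_i}$. Both labels occur. Take as cells the convex hulls of the fibers of $M_a$ on $\mathcal C^m$. There are at most $(m+1)^t$ cells, and $M_a$ is constant on each.

For two cells with opposite labels, the values of $M_a$ differ modulo $2$ by a nonzero word in the span of $\mathcal C*\mathcal C$. They therefore differ by at least $1$ in at least $c_0t$ coordinates, and $\delta_0\ge\sqrt{c_0t/m}$. Let $u$ be the direction of the shortest difference between the two cells. For all $x$ in the positive cell and $y$ in the negative cell,
\[
\ip u{x-y}\ge\delta_0\ge\delta_0\norm{x-y}/\sqrt{mt}.
\]
So the difference cones are pointed and $\kappa\ge\sqrt{c_0}/m$. Also $\omega_*^2$ is at most the dimension $mt$.

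Put $\nu=m|I|$. The label vectors are the $2^\nu-1$ nonconstant rows of the Sylvester--Hadamard matrix of order $2^\nu$. By averaging, some realization of $F$ separates $J\ge(2^\nu-1)/2\ge2^{\nu-2}$ members of the family. The corresponding $J\times2^\nu$ sign matrix has operator norm $2^{\nu/2}$. It is the sign pattern of a real matrix of rank at most $\widehat n+1$. Forster's theorem \cite{forster} states that a real matrix with sign pattern $\mathsf S\in\{\pm1\}^{J\times J'}$ has rank at least $\sqrt{JJ'}/\norm{\mathsf S}$. Hence
\[
\widehat n+1\ge\sqrt J\ge2^{c_0mt/2-1}.\qedhere
\]
\end{proof}

\end{document}
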